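# Congestion games with entropic control cost and finitely many players: a polynomial-time approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guéant solved mean field games with a quadratic Hamiltonian and a local nonincreasing coupling by a change of variables. We show that the same structure makes the game with $N$ players tractable, without passing to the limit. The players move in turn on a finite state space and pay a relative entropy for their control, which is the discrete form of the quadratic cost. A randomized algorithm approximates the maximum of the potential and the feedback attaining it, which generates an open-loop Nash equilibrium. Its running time is polynomial in the numbers of players, states and periods, the inverse accuracy and the bit length of the data, hence in $\log(1/\sigma)$ for small noise $\sigma$. For Lipschitz couplings in the mean field scaling, the feedback can be computed in time polynomial in $\log N$, at the price of a polynomial dependence on the Lipschitz constant and on $1/\sigma$. We also approximate, in time polynomial in $N$, the value for $N$ diffusions on an interval with an affine local coupling. The problem becomes NP-hard if monotonicity, locality or the change of variables is lost.

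## Introduction

Mean field games [9, 13] replace a game with $N$ players, whose state space is exponentially large, by two equations for a value $u$ and a density $m$. For a quadratic Hamiltonian, Guéant [8] writes these equations in the variables $\phi=e^{u/\sigma^2}$ and $\psi=m/\phi$:

$$\partial_t\phi+\frac{\sigma^2}{2}\Delta\phi=-\frac{1}{\sigma^2}f(x,\phi\psi)\phi,\qquad \partial_t\psi-\frac{\sigma^2}{2}\Delta\psi=\frac{1}{\sigma^2}f(x,\phi\psi)\psi. \tag{$\mathcal S$}$$

He solves them by a monotone iteration, assuming that the local coupling $f$ is nonincreasing in the density. He also observes that the method slows down as $\sigma\to0$.

With a local coupling, the limit can be a poor approximation when each location holds only a few players. We ask whether the finite game can be solved directly under Guéant's assumptions. Its Bellman equation becomes linear after the change of variables, but it still has exponentially many unknowns. The Feynman–Kac estimator can have exponentially large relative variance.

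We study a finite-state game in which identical players move in turn and pay an entropic control cost. For a local nonincreasing coupling, we prove the following results.

- The maximal potential and the maximizing feedback can be approximated in randomized polynomial time (Theorem 2). Hard capacity constraints are allowed, and $\sigma$ enters only through its bit length.
- For Lipschitz couplings in the mean field scaling, the feedback can be computed in time polynomial in $\log N$. The time is then also polynomial in the Lipschitz constant divided by $\sigma^2$ (Theorem 3).
- For finite rewards, the concavity of the potential that expresses Lasry–Lions monotonicity holds exactly for every $N$ (Proposition 4).

We deduce that the $N$-dimensional Hamilton–Jacobi equation behind the one-dimensional example of [8], with its affine coupling, can be evaluated in time polynomial in $N$ (Theorem 4).

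The equilibrium we compute is the open-loop equilibrium that maximizes the potential. We say nothing about closed-loop Nash equilibria, and we do not optimize the degrees of the polynomials.

Linearization by entropic costs is due to Todorov [19]. Problems with many agents have been treated by approximate inference [11] or in the mean field limit [18]. Non-asymptotic comparisons between equilibria of monotone games appear in [5]. Without noise, our problem is a minimum cost flow problem [7]. With general noise, the control of weakly coupled agents is PSPACE-hard [16].

On the counting side, our problem contains the permanent, approximated by Jerrum, Sinclair and Vigoda [10]. Bravyi and Gosset [3] treated the related partition function of hard-core bosons. Common bases of two matroids were recently counted approximately by OpenAI [15] and by Chen and Liu [4], who also treat integer flows with log-concave weights.

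The flows of a game do not have log-concave weights: a state holding $n$ players carries a factor $n!$. Our main observation is that this factor is exactly compensated by the players' choices. As a result, the game is described by a Lorentzian polynomial [1, 2]. The counting result that we then need (Theorem 1) is a weighted form of the results of [4, 15]. We claim no novelty for it, and the idea of its main step, Proposition 6, should be attributed to that work. We prove it in full because we need its dependence on the weights.

Section 1 describes the game and reduces it to a sum over flows. Section 2 proves the Lorentzian property. Section 3 constructs the counting scheme, and Section 4 applies it to the game. Section 5 treats diffusions and gives the hardness results.

## 1. From the $N$-player game to a sum over flows

The data are:

- a finite set $\mathcal X$ and the initial positions of $N$ players;
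- stochastic matrices $K_0,\dots,K_{I-1}$ on $\mathcal X$ and a number $\sigma^2>0$;
- rewards $f_t(x,j)$ for $1\le t\le I$ and $1\le j\le N$, with the terminal reward included in $f_I$.

All numbers are rational, except that a reward may be $-\infty$, which expresses a capacity. We assume:

$$j\mapsto f_t(x,j)\ \text{is nonincreasing.}\tag{H}$$

In each period the players move one after another, in a fixed order. A player at $x$ in period $t$ chooses a probability $p$ on $\mathcal X$ and pays $\sigma^2\,\mathrm{KL}(p\,|\,K_t(x,\cdot))$. Her new position is drawn from $p$, using a fresh uniform random variable. When all have moved, each player at $x$ receives $f_{t+1}(x,n_{t+1}(x))$, where $n_t(x)$ is the number of players at $x$ at time $t$.

This cost is the counterpart of the quadratic one: shifting a Gaussian step of variance $\sigma^2\Delta t$ by $\alpha\Delta t$ costs $|\alpha|^2\Delta t/2$.

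Strategies are open-loop. Thus $p$ is a function of all the random variables drawn so far, including any auxiliary public ones, and a deviation leaves the other trajectories unchanged.

Set $F_t(x,n)=\sum_{j\le n}f_t(x,j)$ and consider Rosenthal's potential [17]:

$$\Pi=\mathbb E\Big[\sum_{t,x}F_t(x,n_t(x))-\text{total control cost}\Big].$$

A deviation changes $\Pi$ by exactly the gain of the deviating player. A profile within $\varepsilon$ of the maximum of $\Pi$ is therefore an $\varepsilon$-Nash equilibrium. If $jf_t(x,j)$ is concave in $j$, we may take it as $F_t$ instead, and all the results then apply to the social optimum.

A history $H$ is the list of moves made so far. Let $\mathbb E^0$ denote expectation for independent players following the matrices $K_t$, and set

$$Z(H)=\mathbb E^0\Big[\exp\Big(\sigma^{-2}\sum_{t,x}F_t(x,n_t(x))\Big)\,\Big|\,H\Big].$$

We call $H$ feasible if it has positive probability under this law and $Z(H)>0$. We assume that the empty history is feasible. If the next player is at $x$ in period $t$, define

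$$p^*(y\,|\,H)=K_t(x,y)\,Z(Hy)/Z(H).$$

Past rewards cancel in this ratio, so $p^*$ is a feedback of the current positions.

**Proposition 1.** *For every profile,*

$$\Pi=\sigma^2\log Z(\emptyset)-\sigma^2\,\mathbb E\sum_{\text{moves}}\mathrm{KL}(p\,|\,p^*).$$

*Hence $p^*$ maximizes $\Pi$ and generates a Nash equilibrium. The maximum is $U^N=\sigma^2\log Z(\emptyset)$.*

**Proof:** If, with positive probability, some $p$ charges a move outside the support of $p^*$, both sides are $-\infty$. Otherwise, at each move,

$$\sum_y p(y)\log\frac{Z(Hy)}{Z(H)}-\mathrm{KL}(p\,|\,K_t(x,\cdot))=-\mathrm{KL}(p\,|\,p^*).$$

Take expectations and sum over the moves. For a complete history, $\sigma^2\log Z(H)=\sum_{t,x}F_t(x,n_t(x))$. ∎

Fix a history in period $t$. We build a network whose nodes are the pairs $v=(s,x)$ with $t\le s\le I$, together with a sink.

- An arc $a$ of weight $K_a=K_s(x,y)$ joins $(s,x)$ to $(s+1,y)$ whenever this weight is positive. Arcs of weight $1$ join the nodes $(I,x)$ to the sink.
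- The supply $b_v$ is the number of players currently at $v$. It is carried by times $t$ and $t+1$.
- We set $F_v=F_s(x,\cdot)$ for $s>t$, and $F_v=0$ for $s=t$.
- We set $w_v(n)=e^{F_v(n)/\sigma^2}$ for $n\le N$, and $w_v(n)=0$ for $n>N$.

A flow is a family of integers $z_a\ge0$ such that, at each node $v$ other than the sink, the outflow $n_v$ equals $b_v$ plus the inflow.

**Proposition 2.** *Up to the explicit factor given by past rewards, $Z(H)$ equals*

$$\sum_{\text{flows }z}\ \prod_{v\ne\text{sink}}n_v!\,w_v(n_v)\ \prod_a\frac{K_a^{z_a}}{z_a!}.\tag{1}$$

**Proof:** Group the families of future trajectories according to their flow, and go through the nodes in order of time. The $n_v$ players at $v$ can be assigned to the outgoing arcs in $n_v!/\prod_{a\text{ out of }v}z_a!$ ways. ∎

By (H), each $w_v$ is log-concave, and its support is an interval starting at $0$. The next section uses only these properties and the positivity of the $K_a$.

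## 2. Properties of the sum over flows

A homogeneous polynomial with nonnegative coefficients is *Lorentzian* if its support is M-convex and each of its quadratic partial derivatives has a Hessian with at most one positive eigenvalue [2, Definition 2.6]. For a multiaffine polynomial, the first condition says that the support is the set of bases of a matroid.

We use the following results of [2]. The Lorentzian property is preserved by:

- linear substitutions with nonnegative coefficients (Theorem 2.10);
- derivatives in nonnegative directions (Corollary 2.11);
- products (Corollary 2.32);
- taking the multiaffine part (Corollary 3.5).

Moreover, every Lorentzian polynomial is a limit of Lorentzian polynomials with all coefficients positive (Theorem 2.25).

Replace each arc $a$ by $M\ge N$ parallel *wires*, each of capacity $1$ and weight $K_a/M$. Let $r$ be the total number of wires. Give each wire $e$ a pair of variables: $\xi_e$ means that $e$ is used, and $\zeta_e$ that it is unused.

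Write $e_k$ for the elementary symmetric polynomials. To a node $v$ with $B_v$ outgoing wires, attach

$$P_v=\sum_{k\ge0}(k+b_v)!\,w_v(k+b_v)\;e_k(\xi_e:e\text{ enters }v)\;e_{B_v-b_v-k}(\zeta_e:e\text{ leaves }v).$$

To the sink, attach $e_N(\xi_e:e\text{ enters the sink})$. Let $P$ be the product of all these polynomials, with each $\xi_e$ multiplied by the weight of its wire. It is multiaffine and homogeneous of degree $r$.

We identify a monomial with its set $S$ of variables and write $P(S)$ for its coefficient. A *transversal* is a set containing exactly one variable of each pair.

The sum of $P(S)$ over transversals is (1), with $1/z_a!$ replaced by $\binom{M}{z_a}M^{-z_a}$. Since $\sum_a z_a^2\le N^2(I+1)$, the ratio of this sum to (1) lies in

$$[\,1-N^2(I+1)/M,\ 1\,].\tag{2}$$

**Proposition 3.** *The polynomial $P$ is Lorentzian.*

**Proof:** Elementary symmetric polynomials are Lorentzian, so it suffices to treat a nonzero $P_v$. Its support consists of the sets of size $B_v-b_v$ containing at most a prescribed number of variables $\xi$. These are the bases of a matroid.

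Put $c_n=n!\,w_v(n)$. Differentiate $P_v$ in $k$ variables $\xi$ and $B_v-b_v-k-2$ variables $\zeta$, and set $n=k+b_v$. We obtain

$$q=c_{n+2}\,e_2(\xi)+c_{n+1}\,e_1(\xi)e_1(\zeta)+c_n\,e_2(\zeta),$$

where exactly $n+2$ variables $\zeta$ remain.

Let $s=e_1(\xi)$ and $s'=e_1(\zeta)$. For real values of the variables, $2e_2(\xi)\le s^2$. By Cauchy–Schwarz, $2e_2(\zeta)\le\frac{n+1}{n+2}s'^2$. Therefore

$$2q\le c_{n+2}s^2+2c_{n+1}ss'+\frac{n+1}{n+2}c_ns'^2.$$

The determinant of this binary form is

$$(n+1)!^2\,\big(w_v(n)w_v(n+2)-w_v(n+1)^2\big)\le0.$$

So $q$ is nonpositive on a subspace of codimension at most one. ∎

To *contract* a pair means to apply $\partial_{\xi_e}+\partial_{\zeta_e}$ and then set $\xi_e=\zeta_e=0$. This keeps the sets containing exactly one element of the pair, and it preserves the Lorentzian property.

**Proposition 4.** *Suppose that (H) holds, the rewards are finite and $N\ge2$. Let $U(x,y)$ be the maximal potential when two players start at $x$ and $y$ and the others start at fixed positions. Then*

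$$\sum_{x,y}U(x,y)\nu(x)\nu(y)\le0\qquad\text{whenever}\quad\sum_x\nu(x)=0.$$

*In particular, $m\mapsto\int U^N\,dm^{\otimes N}$ is concave on the probabilities on $\mathcal X$.*

**Proof:** Build $P$ with the supplies of the other $N-2$ players, keeping $e_N$ at the sink. Give each node $(0,x)$ another $M$ incoming variables $\xi$, which are unpaired. The proof of Proposition 3 still applies.

Contract all pairs, and set the extra variables at $x$ equal to $\nu(x)/M$. This gives a Lorentzian quadratic form in $\nu$. As $M\to\infty$, its Hessian tends to the matrix $e^{U(x,y)/\sigma^2}$, which thus has exactly one positive eigenvalue.

By Perron's theorem, this matrix can be written $\gamma_x\gamma_y(1-Y_{xy})$, with $\gamma>0$ and $Y$ positive semidefinite. Since $Y_{xx}<1$, all $|Y_{xy}|$ are less than $1$. Hence

$$\sigma^{-2}U(x,y)=\log\gamma_x+\log\gamma_y-\sum_{k\ge1}Y_{xy}^k/k.$$

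Schur's product theorem gives the inequality. The last assertion follows by differentiating twice in $m$. ∎

## 3. A constructive scheme to compute the sum

In this section, $P$ is any multiaffine Lorentzian polynomial of degree $r\ge2$ in $r$ pairs of variables.

Let $\mathcal T$ be the set of transversals, with total weight $Z>0$, and let $\mu=P/Z$ on $\mathcal T$. For $i\ne j$, let $\mathcal D_{ij}$ consist of the sets that miss pair $i$, contain both elements of pair $j$, and contain one element of each other pair. Write $Z_{ij}$ for its weight and put $\rho_{ij}=Z_{ij}/Z$. Finally, let $\Omega=\mathcal T\cup\bigcup\mathcal D_{ij}$.

**Proposition 5.** *The product of the $\rho_{ij}$ around any simple cycle is at most $1$.*

**Proof:** Contract all pairs except $i$ and $j$, and identify the two variables within each remaining pair. We obtain the Lorentzian form $Z_{ji}z_i^2+Zz_iz_j+Z_{ij}z_j^2$. Hence $4\rho_{ij}\rho_{ji}\le1$.

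Do the same with three pairs $i,j,k$, and differentiate in $z_k$. The Hessian is

$$\begin{pmatrix}2Z_{ji}&Z&2Z_{jk}\\ Z&2Z_{ij}&2Z_{ik}\\ 2Z_{jk}&2Z_{ik}&0\end{pmatrix}.$$

It has exactly one positive eigenvalue, so its determinant $8(ZZ_{ik}Z_{jk}-Z_{ji}Z_{ik}^2-Z_{ij}Z_{jk}^2)$ is nonnegative. This gives $\rho_{ij}\rho_{jk}\le\rho_{ik}$, which reduces every cycle to one of length two. ∎

For a function $G$ on $\Omega$, set

$$D(G)=\sum\min(P(S),P(S'))\,(G(S)-G(S'))^2,$$

where the sum runs over unordered pairs in $\Omega$ with $|S\cap S'|=r-1$.

Fix a set $C$ of variables, two further variables $\alpha,\beta$, and a family $J$ of pairs disjoint from all of these, with $|C|+|J|+1=r$. Let $\mathcal R$ consist of the unions of $C$ with a transversal of $J$. We assume that $R+a\in\Omega$ whenever $R\in\mathcal R$ and $a\notin R$ is $\alpha$, $\beta$ or an element of a pair of $J$. Define:

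- $A=\sum_{R\in\mathcal R}P(R+\alpha)$ and $B=\sum_{R\in\mathcal R}P(R+\beta)$;
- $G_\alpha$ and $G_\beta$, the $P$-weighted means of $G$ over these two families of sets;
- $W_j$, for $j\in J$, the total weight of the unions of $C\cup\{\alpha,\beta\}$ with a transversal of $J\setminus\{j\}$;
- $D_{\mathcal R}(G)$, the part of $D(G)$ in which $S\cap S'\in\mathcal R$.

**Proposition 6.** *If $A,B>0$, then*

$$AB\,(G_\alpha-G_\beta)^2\le\Big(A+B+2\sum_{j\in J}W_j\Big)D_{\mathcal R}(G).$$

**Proof:** By approximation, we may assume that all multiaffine coefficients of degree $r$ are positive. Number the pairs of $J$ from $1$ to $q$.

*Construction.* A choice $c$ of depth $k$ selects one element in each of the first $k$ pairs. Its *ports* are $\alpha$, $\beta$ and the $k$ unselected elements. For a port $a$, let

$$u_c(a)=\sum_{R\in\mathcal R,\ R\supset c}P(R+a).$$

We construct numbers $h_c(a)$ satisfying

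$$\sum_a h_c(a)u_c(a)=0.\tag{3}$$

At depth $0$, take $h(\alpha)=1/A$ and $h(\beta)=-1/B$. Given $c$, let $\{\xi,\zeta\}$ be the next pair. By (3), we may define

$$\theta_c=\sum_ah_c(a)u_{c\xi}(a)=-\sum_ah_c(a)u_{c\zeta}(a),\qquad v_c=u_{c\xi}(\zeta)=u_{c\zeta}(\xi),$$

where the sums run over the ports of $c$. In both extensions of $c$, these ports keep their values. The new ports receive

$$h_{c\xi}(\zeta)=-\theta_c/v_c,\qquad h_{c\zeta}(\xi)=\theta_c/v_c.$$

This preserves (3).

*A conserved quantity.* Let $c$ have depth $k<j$. For distinct ports $a,a'$, let $Y^j_c(a,a')$ be the total weight of the unions of $C\cup c\cup\{a,a'\}$ with a transversal of the pairs $k+1,\dots,q$ other than $j$. Set

$$\Phi^j_c=-\sum_{a\ne a'}h_c(a)h_c(a')Y^j_c(a,a'),$$

summing over ordered pairs.

If $j>k+1$, then $\Phi^j_{c\xi}+\Phi^j_{c\zeta}=\Phi^j_c$. Indeed, the terms with two old ports add up. Those with a new port cancel, because $Y^j_{c\xi}(a,\zeta)=Y^j_{c\zeta}(a,\xi)$. Thus

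$$\sum_{c\text{ of depth }j-1}\Phi^j_c=\Phi^j_\emptyset=\frac{2W_j}{AB}.\tag{4}$$

*Use of the signature.* Let $c$ have depth $j-1$, and let $\{\xi,\zeta\}$ be pair $j$. Differentiate $P$ in the variables of $C\cup c$ and contract the pairs $j+1,\dots,q$. Set all variables other than $\xi$, $\zeta$ and the ports to zero.

Let $\mathcal B$ be the Hessian of the resulting Lorentzian quadratic form, and identify variables with coordinate vectors. Its diagonal is zero, and

$$\mathcal B(h_c,h_c)=-\Phi^j_c,\qquad \mathcal B(h_c,\xi)=-\mathcal B(h_c,\zeta)=\theta_c,\qquad \mathcal B(\xi,\zeta)=v_c.$$

The vector $h_c+(\theta_c/v_c)(\xi-\zeta)$ is $\mathcal B$-orthogonal to $\xi+\zeta$, whose square is positive. Its own square is therefore nonpositive, which reads

$$2\theta_c^2/v_c\le\Phi^j_c.\tag{5}$$

*Conclusion.* Choices of depth $q$ correspond to the sets $R\in\mathcal R$. By (4) and (5),

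$$\sum_{R,a}h_R(a)^2P(R+a)=\frac1A+\frac1B+\sum_{c\text{ of depth}<q}\frac{2\theta_c^2}{v_c}\le\frac{A+B+2\sum_jW_j}{AB}.$$

Moreover,

$$G_\alpha-G_\beta=\sum_{R,a}h_R(a)P(R+a)G(R+a),$$

since each set containing a full pair of $J$ occurs twice, with opposite values of $h$. By (3), we may replace $G(R+a)$ by $G(R+a)-G(R+a_R)$, where $a_R$ is a port maximizing $P(R+a)$. The Cauchy–Schwarz inequality finishes the proof. ∎

We call $P$ *balanced* if all $\rho_{ij}$ are at most $20$. Let $G_{ik}$ be the weighted mean of $G$ on $\mathcal D_{ik}$, when $Z_{ik}>0$.

**Proposition 7.** *Let $P$ be balanced, let $0\le G\le1$, and suppose that $D(G)/Z\le d\le1$ with $d>0$. Then, with absolute constants,*

$$\operatorname{Var}_\mu G=O(r\sqrt d),\qquad \rho_{ik}\,(G_{ik}-\mu G)^2=O(r\sqrt d).$$

**Proof:** For $1\le s\le r$ and a transversal $C$ of the first $s-1$ pairs, take $\{\alpha,\beta\}$ to be pair $s$ and $J=\{s+1,\dots,r\}$. Revealing the pairs one at a time gives

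$$Z\operatorname{Var}_\mu G=\sum_{s,C}\frac{AB}{A+B}(G_\alpha-G_\beta)^2,$$

where terms with $AB=0$ are omitted. The families $\mathcal R$ of the different terms are disjoint.

Put $W=\sum_jW_j$ and fix $\lambda>0$. By Proposition 6, the terms with $W\le\lambda(A+B)$ contribute at most $(1+2\lambda)D(G)$. Each other term is at most $(A+B)/4\le W/(4\lambda)$, and

$$\sum_{s,C}W\le\sum_{j\ne s}Z_{js}\le20r^2Z.$$

Therefore $\operatorname{Var}_\mu G\le(1+2\lambda)d+5r^2/\lambda$. Take $\lambda=r/\sqrt d$.

For the second bound, choose $\alpha$ in pair $i$ and $\gamma$ in pair $k$ such that the transversals containing both have weight $A\ge Z/4$. Take $C=\{\gamma\}$, let $\beta$ be the partner of $\gamma$, and let $J$ consist of the other $r-2$ pairs.

Then $B=Z_{ik}$, $G_\beta=G_{ik}$ and $W_j\le Z_{jk}\le20Z$. Proposition 6 gives $\rho_{ik}(G_\alpha-G_{ik})^2=O(rd)$. Finally, $(G_\alpha-\mu G)^2\le4\operatorname{Var}_\mu G$, because $A\ge Z/4$. ∎

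Let $\pi$ be the probability on $\Omega$ proportional to $P$. If $P$ is balanced, then $\pi(\mathcal T)\ge1/(20r^2)$. We call $\mathcal T$ and the $\mathcal D_{ij}$ the *classes*.

**Proposition 8.** *Let $P$ be balanced and $\eta>0$. Each of the following can be done in a number of steps polynomial in $r$ and $1/\eta$.*

1. *From a sample whose law has density at most $2$ with respect to $\mu$, produce a sample whose law is within $\eta$ of $\mu$ in total variation.*
2. *From a sample of $\mu$, produce a point that lies in each class $\mathcal C$ with probability within $\eta$ of $\pi(\mathcal C)$.*

**Proof:** Consider the following chain $\mathcal K$. With probability $1/2$, it stays at $S$. Otherwise it proposes a set $S'$ by exchanging a uniform element of $S$ for a uniform element outside $S$. If $S'\in\Omega$, it accepts with probability $\min(1,P(S')/P(S))$.

This chain is reversible for $\pi$, and its Dirichlet form $\mathcal E$ satisfies

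$$D(G)/Z=2r^2\mathcal E(G)/\pi(\mathcal T)\le40r^4\mathcal E(G).\tag{6}$$

A lazy reversible chain has its spectrum in $[0,1]$. After $t$ of its steps, a function with values in $[0,1]$ therefore has Dirichlet energy at most $1/t$.

For the first claim, observe the chain only when it is in $\mathcal T$. The observed chain is lazy and reversible for $\mu$. Let $G$ be half its density after $t$ steps.

Extend $G$ to $\Omega$ by its expected value at the first visit to $\mathcal T$, and by zero where $\mathcal T$ cannot be reached. Since the extension is harmonic off $\mathcal T$, its energy is $\pi(\mathcal T)$ times the energy of $G$ for the observed chain. It is thus at most $1/t$. By (6) and Proposition 7, the distance to $\mu$ is at most $r^{O(1)}t^{-1/4}$.

By Kac's formula, the expected number of steps of $\mathcal K$ is at most $2t/\pi(\mathcal T)$. Stopping after $2/\eta$ times this number adds at most $\eta/2$ to the error.

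For the second claim, run $\mathcal K$ for $t$ steps and put $G=\mathcal K^t\mathbf 1_{\mathcal T}$. By reversibility, the probability of ending in $\mathcal C$ is $\pi(\mathcal C)G_{\mathcal C}/\pi(\mathcal T)$, where $G_{\mathcal C}$ is the mean of $G$ on $\mathcal C$. Proposition 7 gives

$$\pi(\mathcal C)\,|G_{\mathcal C}-\mu G|\le r^{O(1)}t^{-1/4}.$$

Summing over classes and using $\pi G=\pi(\mathcal T)$ gives a bound of the same form for $|\mu G-\pi(\mathcal T)|$. The claim follows. ∎

**Theorem 1.** *Suppose that we know a transversal $S_0$ with $P(S)\le2^LP(S_0)$ for all $S$. Then $\log Z$ can be computed within $\varepsilon$, with probability at least $3/4$, using a number of operations and coefficient evaluations polynomial in $r$, $L$ and $1/\varepsilon$.*

**Proof:** We use annealing, as in [10]. Fix a small $\eta$, put $q=1+r^{-2}$, and let $s$ be the least integer with $q^s\ge2^L4^r/\eta$. Define Lorentzian polynomials

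$$P_k(S)=q^{(k-s)|S\setminus S_0|}P(S),\qquad 0\le k\le s,$$

with transversal weights $Z_k$ and laws $\mu_k$. Then $P_s=P$. Under $P_0$, the sets other than $S_0$ have total weight at most $\eta P(S_0)$. From $k$ to $k+1$, each coefficient grows by a factor in $[1,e^{1/r}]$. In particular, $d\mu_k/d\mu_{k+1}\le2$.

Multiplying both variables of each pair $j$ by a number $\gamma_j>0$ leaves $\mu_k$ unchanged and multiplies $\rho_{ij}$ by $\gamma_j/\gamma_i$. We construct inductively such a rescaling of $P_k$ for which all $\rho_{ij}\le10$. For $k=0$, no rescaling is needed.

Suppose that the rescalings have been found up to $k$. For $l\le k$, the rescaling of stage $l$ makes $P_{l+1}$ balanced, since $10e^{1/r}\le20$. Start from $S_0$ and apply Proposition 8(1) successively to $P_1,\dots,P_{k+1}$. This gives a sample within $(k+2)\eta$ of $\mu_{k+1}$, and independent repetitions give independent samples.

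Now apply Proposition 8(2) to $P_{k+1}$, with the rescaling of stage $k$. Since $\rho_{ij}=\pi(\mathcal D_{ij})/\pi(\mathcal T)$, empirical frequencies give, with high probability, rational numbers satisfying

$$\rho_{ij}\le\hat\rho_{ij}\le\rho_{ij}+1/r\le10e^{1.1/r}.$$

By Proposition 5, every simple cycle has an edge with $\hat\rho_{ij}\le2$. The product of the $\hat\rho_{ij}/10$ around the cycle is thus at most $0.2\,e^{1.1}<1$.

Let $\gamma_i$ be the largest product of these numbers along a path starting at $i$, including the empty path. It is computed by the Bellman–Ford algorithm, and it satisfies $\hat\rho_{ij}\gamma_j/\gamma_i\le10$. Applying this further rescaling completes the induction.

Finally, $\log Z_0$ is within $\eta$ of $\log P(S_0)$, and

$$Z_{k+1}/Z_k=\mathbb E_{\mu_k}\,q^{|S\setminus S_0|}.$$

The random variable lies in $[1,2]$. We estimate each expectation within $\varepsilon/(2s)$.

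Since $s$ grows only logarithmically in $1/\eta$, an inverse polynomial $\eta$ makes all the sampling biases small enough. By Hoeffding's inequality, polynomially many samples make all the estimates correct together with probability at least $3/4$. ∎

Taking a median of repetitions reduces the probability of failure to $2^{-k}$, at the cost of a factor $O(k)$. Acceptance probabilities need only be computed to polynomially many binary digits.

## 4. A scheme to solve the game

**Theorem 2.** *Assume (H). There is a randomized algorithm with the following properties. Its running time is polynomial in $N$, $|\mathcal X|$, $I$, $1/\varepsilon$ and the bit length of the data, including that of $\sigma^2$.*

1. *With probability at least $3/4$, it computes $U^N$ within $\sigma^2\varepsilon$.*
2. *At any feasible history, it determines the support of $p^*(\cdot\,|\,H)$. With probability at least $3/4$, it computes $\log p^*(y\,|\,H)$ within $\varepsilon$ at every point of this support.*
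3. *Used at each move, it generates a profile with $\Pi\ge U^N-\sigma^2\varepsilon$. This profile is an open-loop $\sigma^2\varepsilon$-Nash equilibrium.*

**Proof:** For the first two claims, it suffices to decide whether (1) vanishes and, if it does not, to approximate its logarithm. Applying Theorem 1 directly would give $L$ of order $\sigma^{-2}$. We avoid this by first solving the problem without noise.

Maximize $\sum_vF_v(n_v)$ over flows. By (H), this is a minimum cost flow problem: each node is replaced by parallel unit arcs whose rewards are the finite increments of $F_v$. If it is infeasible, (1) vanishes. Otherwise we obtain in polynomial time an optimal integer flow $z^*$ and rational dual variables $u_v^-,u_v^+$ such that:

- $n_v^*$ maximizes $\tilde F_v(n)=F_v(n)-(u_v^--u_v^+)n$;
- for every arc $a=(v,v')$, we have $s_a=u_v^+-u_{v'}^-\ge0$, with equality if $z_a^*>0$.

By conservation, every flow satisfies

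$$\sum_v\big(F_v(n_v)-F_v(n_v^*)\big)=\sum_v\big(\tilde F_v(n_v)-\tilde F_v(n_v^*)\big)-\sum_as_az_a.$$

So (1) is $\exp(\sigma^{-2}\sum_vF_v(n_v^*))$ times the same sum with the weights

$$\tilde w_v(n)=e^{(\tilde F_v(n)-\tilde F_v(n_v^*))/\sigma^2}\le1,\qquad \tilde K_a=K_ae^{-s_a/\sigma^2}\le1.$$

The $\tilde w_v$ are still log-concave. Build $P$ from these weights, with $M$ a sufficiently large multiple of $N^2(I+1)/\varepsilon$. By Proposition 3, it is Lorentzian.

Every coefficient of $P$ is at most $(N!)^{|\mathcal X|(I+1)}$. A transversal $S_0$ representing $z^*$ satisfies

$$P(S_0)\ge(\min_aK_a/M)^{N(I+1)}.$$

Hence $L$ is polynomial and independent of $\sigma$. Each coefficient is a rational number times the exponential of a rational number, both of polynomial bit length. Theorem 1 and (2) prove the first two claims.

For the third, compute each of the $NI$ moves with accuracy $\varepsilon/(4NI)$, normalize, and always stay within the support of $p^*$. When the computation succeeds, $\mathrm{KL}(p\,|\,p^*)\le\varepsilon/(2NI)$.

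In every case, this divergence is at most the maximum of $\log(1/p^*(y))$ over the support, which is at most exponential in the input size. We make the failure probability and the rounding errors exponentially small, so that they contribute at most $\varepsilon/2$ in total. Proposition 1 concludes the proof. ∎

When $N$ is very large, the discrete form of $(\mathcal S)$ can take over. Combining the two methods essentially removes the dependence on $N$.

**Theorem 3.** *Suppose that $f_t(x,j)=g_t(x,j/N)$, where each $g_t(x,\cdot)$ is nonincreasing, $\Lambda$-Lipschitz and piecewise affine on $[0,1]$, with rational data. Put $\Gamma=\Lambda I/\sigma^2$. Given the current occupation numbers in binary, claim 2 of Theorem 2 holds with a running time polynomial in $\log N$, $|\mathcal X|$, $I$, $\Gamma$, $1/\varepsilon$ and the bit length of $K$, $g$ and $\sigma^2$.*

**Proof:** Consider a move in period $t$. In this proof, $v$ runs over the nodes with times $t+1,\dots,I$. For a family $m=(m_v)$ in $[0,1]$, define

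$$\phi[m](y)=\mathbb E^0_{(t+1,y)}\exp\Big(\sigma^{-2}\sum_{v\in\text{path}}g_v(m_v)\Big),$$

where the expectation is over a single path. Then

$$|\log\phi[m]-\log\phi[m']|\le\Gamma\|m-m'\|_\infty.\tag{7}$$

Let $n_v$ count only the other $N-1$ players. Let $\mathbb P$ be the law of their future paths with density proportional to $\exp(\sigma^{-2}\sum_vF_v(n_v))$ with respect to the uncontrolled law. Since $F_v(n+1)-F_v(n)=g_v((n+1)/N)$,

$$p^*(y\,|\,H)\ \propto\ K_t(x,y)\,\mathbb E_{\mathbb P}\,\phi[(n+1)/N](y).\tag{8}$$

*The mean field solution.* For individual path laws $Q=(Q^i)$ of these players, let $m_v(Q)=N^{-1}\sum_iQ^i(v\in\text{path})$. Let $\bar g_v$ be the primitive of $g_v$ vanishing at $0$, and let $Q_0^i$ be the uncontrolled laws. Maximize the concave function

$$\mathcal G(Q)=\sum_v\bar g_v(m_v(Q))-\frac{\sigma^2}{N}\sum_i\mathrm{KL}(Q^i\,|\,Q_0^i).$$

Its maximizer $Q_*$, with $m^*=m(Q_*)$, satisfies

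$$\frac{dQ_*^i}{dQ_0^i}\ \propto\ \exp\Big(\sigma^{-2}\sum_{v\in\text{path}}g_v(m_v^*)\Big).\tag{9}$$

This is the discrete form of $(\mathcal S)$.

*Comparison.* Let $\mathbb Q=\bigotimes_iQ_*^i$. By (9), $d\mathbb P/d\mathbb Q$ is proportional to $e^{-W}$, where

$$\sigma^2W=\sum_v\big[N\bar g_v(m_v^*)+g_v(m_v^*)(n_v-Nm_v^*)-F_v(n_v)\big].$$

We have $0\le N\bar g_v(n/N)-F_v(n)\le\Lambda n/(2N)$. Together with the concavity of $\bar g_v$ and the Lipschitz bound, this gives

$$0\le\sigma^2W\le\frac{\Lambda}{2N}\sum_v\big[n_v+(n_v-Nm_v^*)^2\big].$$

Thus $\mathbb E_{\mathbb Q}W\le\Gamma$, and Jensen's inequality gives $d\mathbb P/d\mathbb Q\le e^\Gamma$. By Hoeffding's inequality under $\mathbb Q$,

$$\mathbb P(\|n/N-m^*\|_\infty>\eta)\le2|\mathcal X|I\,e^{\Gamma-2N\eta^2}.$$

By (7), the logarithm of $\phi[(n+1)/N]/\phi[m^*]$ is always at most $\Gamma$ in absolute value. Outside the event above, it is at most $\Gamma(\eta+1/N)$.

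Take $\eta=\varepsilon/(20(1+\Gamma))$, with $\varepsilon\le1$. Then (8) is within a factor $e^{\varepsilon/2}$ of the probability proportional to $K_t(x,y)\phi[m^*](y)$ as soon as $N\ge N_0$, where

$$N_0=O\big((1+\Gamma)^2\varepsilon^{-2}(\Gamma+\log(2|\mathcal X|I/\varepsilon))\big).$$

*Computation.* If $N<N_0$, use Theorem 2. Otherwise it suffices, by (7), to compute $m^*$ within $\eta$.

We use the conditional gradient method (see [14]). At step $k$, replace $Q$ by $(1-s)Q+sQ'$, where $s=2/(k+2)$ and $Q'$ is given by (9) with $m(Q)$ in place of $m^*$. Only $m(Q)$ is stored, and $m(Q')$ is obtained by one backward and one forward sweep.

The gap $\Delta_k=\mathcal G(Q_*)-\mathcal G(Q)$ satisfies $\Delta_{k+1}\le(1-s)\Delta_k+s^2\Lambda I$. Hence $\Delta_k=O(\Lambda I/k)$. On the other hand, concavity, (9) and Pinsker's inequality give

$$\Delta_k\ge\frac{\sigma^2}{N}\sum_i\mathrm{KL}(Q^i\,|\,Q_*^i)\ge2\sigma^2\|m(Q)-m^*\|_\infty^2.$$

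So $O(1+\Gamma/\eta^2)$ steps suffice. ∎

## 5. Examples and counterexamples

The numerical example of [8] takes place on $(0,1)$. Apart from a truncation, its coupling has the form $f(x,m)=V(x)-\kappa m$ with $\kappa\ge0$. For $N$ diffusions, the Bellman equation of the potential is

$$\partial_tU+\frac{\sigma^2}{2}\Delta U+\frac12|\nabla U|^2=-\sum_iV(x_i)+\frac\kappa N\sum_{i<j}\delta(x_i-x_j)$$

on $(0,1)^N$, with Neumann conditions and $U(T,x)=\sum_iu_T(x_i)$. We understand it through the change of variables, so that $U(0,x)=\sigma^2\log\mathbb E\,e^{A/\sigma^2}$, where

$$A=\sum_i\Big(\int_0^TV(X_t^i)\,dt+u_T(X_T^i)\Big)-\frac\kappa N\sum_{i<j}\int_0^T\delta(X_t^i-X_t^j)\,dt.$$

The $X^i$ are independent reflected Brownian motions with volatility $\sigma$, started at $x_i$. The last integrals are local times.

**Theorem 4.** *Fix rational $\sigma^2,T>0$ and $\kappa\ge0$. Fix Lipschitz functions $V$ and $u_T$ that can be evaluated in polynomial time. For rational $x\in[0,1]^N$, the number $U(0,x)$ can be computed within $\varepsilon$, with probability at least $3/4$, in time polynomial in $N$, $1/\varepsilon$ and the bit length of $x$.*

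**Proof:** Constants $C$ depend only on the fixed data. Write $X^i$ as the folding onto $[0,1]$ of a Brownian motion $B^i$ on $\mathbb R$. If $\delta_2$ is the $2$-periodic Dirac comb, then

$$\delta(X^i-X^j)=\delta_2(B^i-B^j)+\delta_2(B^i+B^j).$$

*Discretization.* Let $\Delta x=1/J$ and $\Delta t=\Delta x^2/(2\sigma^2)$, with $J$ chosen so that $I=T/\Delta t$ is an integer. Let $S^i$ be independent walks on $(\mathbb Z+\frac12)\Delta x$, started within $\Delta x$ of $x_i$. Their steps are $-\Delta x,0,\Delta x$, with probabilities $\frac14,\frac12,\frac14$.

The folded walks are Markov chains on $J$ states. Consider the game of Section 1 with these chains and

$$f_t(y,j)=\Delta t\Big(V(y)-\kappa\frac{j-1}{N\Delta x}\Big)+\mathbf 1_{t=I}\,u_T(y).$$

It satisfies (H), also after rounding $V$ and $u_T$. Its value is $\sigma^2\log\mathbb E\,e^{A'/\sigma^2}$. Here $A'$ is obtained from $A$ by replacing $B^i$ by $S^i$, integrals by sums, and $\delta_2$ by $\mathbf 1_{2\mathbb Z}/\Delta x$. By Theorem 2, it suffices to show that a polynomial $J$ gives the required accuracy.

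*Smoothing.* We treat the continuous and discrete cases together. Let $D$ be one of the processes $B^i\pm B^j$ or $S^i\pm S^j$. For $\nu\le J$, let

$$\omega(z)=\frac12\sum_{|k|<\nu}(1-|k|/\nu)e^{\mathrm i\pi kz}$$

be the Fejér kernel, and put $g=\delta_2-\omega$. The Fourier coefficients of $g$ are $\frac12\min(1,|k|/\nu)$, where $-J<k\le J$ in the discrete case. Also $|g|\le\delta_2+\omega$, and the Fourier coefficients of this bound are at most $1$.

The transition multiplier of $D$ is $e^{-\sigma^2\pi^2k^2t}$ over time $t$, or $\cos^4(\pi k\Delta x/2)$ per step. In both cases its time integral over $[0,T]$ is at most $C/(1+k^2)$. From any starting point and over any duration at most $T$, we therefore have

$$\mathbb E\int|g|(D)\le C,\qquad\Big|\mathbb E\int g(D)\Big|\le C\nu^{-1/2}.$$

The Markov property gives $\mathbb E(\int g(D))^2\le C\nu^{-1/2}$. In the discrete case, the increments of $\int g(D)$ are at most $C\Delta x$.

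We use the John–Nirenberg inequality [6, Chapter VI]. Let $Y$ be an adapted process with jumps at most $b$, and suppose that $\mathbb E[\,|Y_T-Y_\tau|\mid\mathcal F_\tau]\le b$ for all stopping times $\tau\le T$. Then $\mathbb P(|Y_T-Y_0|>Cb\lambda)\le Ce^{-\lambda}$. Here this gives

$$\mathbb P\Big(\Big|\int_0^Tg(D)\Big|>C\lambda\nu^{-1/4}\Big)\le Ce^{-\lambda}.$$

*Coupling.* The Komlós–Major–Tusnády theorem [12] and the Gaussian bound on Brownian increments give a coupling of each $B^i$ with $S^i$ such that

$$\sup_{t\le T}|B_t^i-S^i_{\lceil t/\Delta t\rceil}|\le C\Delta x(\lambda+\log J)$$

with probability at least $1-Ce^{-\lambda}$. The kernel $\omega$ is $C\nu^2$-Lipschitz. Outside an event of probability $CN^2e^{-\lambda}$, it follows that

$$|A-A'|\le CN\big(\lambda\nu^{-1/4}+\nu^2(\lambda+\log J)/J\big).$$

Both $A$ and $A'$ are at most $CN$, and their means are at least $-CN$. By Jensen's inequality, the exceptional event contributes at most a fraction $e^{CN-\lambda}$ to either exponential expectation.

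Take $\lambda$ to be a large multiple of $N+\log(1/\varepsilon)$. Then choose $\nu$, and finally $J$, polynomially large. ∎

Approximation is needed in Theorem 2. With one period, one player in each state and unit capacities, $Z(\emptyset)$ is the permanent of $K_0$, whose exact computation is #P-hard [20]. The next proposition shows that the structural assumptions are needed too. In its second and third cases, the mean field problem is still a concave maximization.

**Proposition 9.** *Approximating $\max\Pi$ within an inverse polynomial error is NP-hard under each of the following changes, made separately.*

1. *The coupling is local, but (H) is dropped.*
2. *The terminal term $\sum_xF_I(x,n(x))$ is replaced by a nonlocal concave quadratic function of $n$.*
3. *The weight $\sigma^2$ of the control cost may depend on the period.*

**Proof:** For the first case, take an instance of exact cover by triples. There is one period and one player for each element. The reference step goes to a uniformly chosen triple containing that element. At each triple, set $F(0)=F(3)=0$ and $F(1)=F(2)=-1$. By Proposition 1, the maximum is at least $-\sigma^2N\log|\mathcal X|$ if an exact cover exists, and at most $-1$ otherwise. Take $\sigma^2=1/(2N|\mathcal X|)$.

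For the second case, take an instance of positive one-in-three satisfiability. Each variable has a player, whose reference step is uniform on two private states, "true" and "false". The terminal term is

$$-\sum_{\text{clauses}}(n(a)+n(b)+n(c)-1)^2,$$

where $a,b,c$ are the "true" states of the variables in the clause. The proof of Proposition 1 applies and gives the same gap.

For the third case, take a graph with $n$ vertices and $m$ edges, and ask whether it has an independent set of size $k$. There are $k+1$ players and three periods:

- first, $k$ players move from a common state to vertices;
- next, the remaining player moves from her own state to an edge;
- finally, she moves to an endpoint of that edge.

All these reference steps are uniform, and otherwise the players stay in place. At the vertices, the terminal term is $F(j)=-(j-1)_+$, which satisfies (H). The weight of the control cost is $m$ in the second period and $1/(4m(kn+1))$ in the other two.

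If an independent set of size $k$ exists, the first players occupy it. The last one draws a uniform edge and goes to a free endpoint. This gives $\Pi\ge-1/(4m)$.

Otherwise, after the first period, either two players share a vertex or some edge has both endpoints occupied. The first event costs at least $1$. In the second, let $p$ be the probability of choosing that edge. By Pinsker's inequality, the loss is at least

$$p+2m(p-1/m)^2\ge1/(2m).$$

Hence $\Pi\le-1/(2m)$. ∎

## References

1. N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *STOC*, 2019.
2. P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.* 192, 2020. arXiv:1902.03719.
3. S. Bravyi and D. Gosset. Polynomial-time classical simulation of quantum ferromagnets. *Phys. Rev. Lett.* 119, 2017.
4. X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724.
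5. M. Cirant, J. Jackson and D. F. Redaelli. A non-asymptotic approach to monotone stochastic differential games with many players. arXiv:2505.01526.
6. C. Dellacherie and P.-A. Meyer. *Probabilities and Potential B*. North-Holland, 1982.
7. A. Fabrikant, C. Papadimitriou and K. Talwar. The complexity of pure Nash equilibria. *STOC*, 2004.
8. O. Guéant. Mean field games equations with quadratic Hamiltonian: a specific approach. arXiv:1106.3269.
9. M. Huang, R. Malhamé and P. Caines. Large population stochastic dynamic games. *Commun. Inf. Syst.* 6, 2006.
10. M. Jerrum, A. Sinclair and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 2004.
11. H. J. Kappen, V. Gómez and M. Opper. Optimal control as a graphical model inference problem. *Machine Learning* 87, 2012.
12. J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF, I and II. *Z. Wahrsch. Verw. Gebiete* 32, 1975, and 34, 1976.
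13. J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2, 2007.
14. P. Lavigne and L. Pfeiffer. Generalized conditional gradient and learning in potential mean field games. *Appl. Math. Optim.* 88, 2023.
15. OpenAI. Approximate counting of common bases of two matroids. Preprint, github.com/openai/math, September 2026.
16. C. Papadimitriou and J. Tsitsiklis. The complexity of optimal queuing network control. *Math. Oper. Res.* 24, 1999.
17. R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory* 2, 1973.
18. T. Tanaka, E. Nekouei, A. R. Pedram and K. H. Johansson. Linearly solvable mean-field traffic routing games. arXiv:1903.01449.
19. E. Todorov. Linearly-solvable Markov decision problems. *NIPS*, 2006.
20. L. Valiant. The complexity of computing the permanent. *Theoret. Comput. Sci.* 8, 1979.
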